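# Conditions for Exact Solutions in Robust Multi-Defender Stackelberg Security Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the robust model of multi-defender Stackelberg security games, the attacker picks a target at random, favoring targets of high utility. The known solutions for this model, due to Mutzari, Aumann and Kraus, are approximate, with an error set by the game and by the attacker's noise. We give conditions under which this error can be removed.

For uncoordinated defenders, every game has an *exact* Nash equilibrium if the attack probabilities are proportional to increasing weights $f_t(u_t)$ with both $f_t$ and $1/f_t$ convex. This covers softmax with any parameter. When all targets share one twice continuously differentiable weight function, the condition is also necessary. For cooperating defenders, every non-saturated game whose attacker payoffs avoid a null set has a non-empty *exact* $\alpha$-core, against every continuous and sufficiently concentrated attacker.

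Against softmax, the core solution can be approximated in time polynomial in the input and the number of bits of accuracy. Equilibria have a fully polynomial approximation scheme when the number of defenders is fixed and the softmax parameter is polynomially bounded, and are PPAD-hard to approximate for unboundedly many defenders. Finally, we exhibit degenerate games and attackers for which even approximate solutions do not exist, so the earlier theorems need an additional hypothesis.

## 1 Introduction

In a Stackelberg security game, a defender commits to a randomized allocation of resources, and an attacker then chooses a target. Often several agencies protect the same targets and disagree about their importance. Multi-defender Stackelberg Security Games (MSSGs) model this situation. They have been studied both without coordination [Gan et al., 2018] and with coalitions [Mutzari et al., 2021].

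Against a perfectly rational attacker, the solutions of an MSSG depend on how ties are broken, and a small change in the payoffs can destroy them. Mutzari, Aumann and Kraus [2022] therefore introduced a *robust* model. Their attacker follows a smooth attacker's behavior function (ABF). Under a $(\delta,\epsilon)$-ABF, a target that is more than $\delta$ below the best one is attacked with probability less than $\epsilon$. Their main theorems concern non-saturated games and small $\delta,\epsilon$. They state that a $\zeta$-Nash equilibrium ($\zeta$-NE) and an element of the $\zeta$-approximate $\alpha$-core can be found in polynomial time, where

$$\zeta=B\delta+C\epsilon$$

and $B,C$ depend on the game.

**Noise and Approximation.** The defenders do not choose $\delta$ and $\epsilon$, so against a given attacker this error cannot be reduced. It also enters the robustness guarantee: under perturbations of size $\eta$ the error is $B\delta+C\epsilon+O(\eta)$, which does not vanish with $\eta$. The obstacle to exact solutions is non-convexity. Utilities are continuous, but they need not be quasi-concave in the coverage. Hence the standard existence theorems for equilibria and for the $\alpha$-core [Scarf, 1971] do not apply directly.

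**Our Contribution.** We obtain $\zeta=0$ for both solution concepts, and hence error $O(\eta)$ under perturbations, under the following conditions.

1. *Exact equilibrium.* Call an ABF *regular* if it is given by weight functions $f_t$ such that $f_t$ and $1/f_t$ are convex. Against a regular ABF, every game has an exact NE (Theorem 4.2). Neither non-saturation nor small noise is needed. For a common $C^2$ weight function, regularity is also necessary (Theorem 4.4).

2. *Exact core.* Let a non-saturated game be *connected*, an efficiently checkable condition that holds for almost all attacker payoffs. For $\delta,\epsilon$ below explicit thresholds, its exact $\alpha$-core is non-empty (Theorem 5.4). Apart from concentration, only continuity of the attacker's behavior is used.

3. *Computation against softmax.* In the setting of item 2, a $\zeta$-approximate core solution can be found in time polynomial in the input and $\log(1/\zeta)$. For a fixed number of defenders, a $\zeta$-NE of any game can be found in time polynomial in the input, $1/\zeta$ and the softmax parameter. For unboundedly many defenders that task is PPAD-hard (Theorem 4.5).

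Some new hypothesis is unavoidable, because the two earlier theorems do not hold in their stated generality. We give fixed non-saturated games in which the best achievable error stays above a constant, for suitable $(\delta,\epsilon)$-ABFs with $\delta,\epsilon$ arbitrarily small (Propositions 4.6 and 5.5). The earlier proofs assume that slightly raising the required coverage leaves exactly one target short. In degenerate games it leaves several.

We do not improve the equilibrium bound for non-regular ABFs, and for attackers other than softmax our positive results are existence statements.

**Selected Related Work.** Gan et al. [2018] study uncoordinated defenders who are pessimistic about ties, and Mutzari et al. [2021] construct core solutions against a perfectly rational attacker. Lou et al. [2017] and Song et al. [2023] show that equilibria can fail to exist in other multi-defender models. Wang et al. [2022] compute equilibria numerically for defenders who face a quantal response attacker.

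Our core construction follows the plan of Mutzari et al. [2022]: allocate greedily as in Gan et al. [2018], punish a deviation by isolating one target, and then pass to a Pareto-efficient point. We add a different revenge strategy, under which some deviator loses an amount that does not depend on the noise. This loss absorbs the error terms.

For a single defender facing softmax, Yang et al. [2012] obtain a convex program by binary search on the value and by using the attack weights as variables. We use both devices. Convexity of reciprocal demand is a classical condition for equilibrium in price competition [Caplin and Nalebuff, 1991], and Nocke and Schutz [2018] treat multiproduct firms with logit-type demand. The question of which functions guarantee an equilibrium in all games follows Harks and Klimm [2012], who answer it for weighted congestion games.

## 2 The Robust MSSG Model

We use the model of Mutzari et al. [2022].

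**The Game.** There are defenders $\mathcal N=\{1,\dots,n\}$ and a set $\mathcal T$ of $m$ targets. Defender $i$ has an integer number $k_i\ge1$ of resources and chooses $\mathbf x_i\in\mathcal C_{k_i}$, where $\mathcal C_k=\{\mathbf x\in[0,1]^m:\sum_t x_t\le k\}$. A profile $\mathbf X$ covers target $t$ with probability $c_t=1-\prod_i(1-x_{i,t})$. An attack on a target $t$ with coverage $c$ gives the attacker and defender $i$, respectively,

$$U^a(c,t)=r^a(t)-b_tc,\qquad U_i^d(c,t)=p_i^d(t)+a_{it}c .$$

Here $b_t=r^a(t)-p^a(t)>0$ and $a_{it}=r_i^d(t)-p_i^d(t)>0$ are differences between rewards and penalties. The attacker's payoffs are non-negative.

**The Attacker.** An ABF is a continuously differentiable map $\omega$ from utility vectors $\mathbf u\in\mathbb R_+^m$ to distributions over $\mathcal T$. It is monotone in each coordinate, and its conditional distribution on a set $S$ does not depend on the utilities outside $S$. With $u_t=U^a(c_t,t)$, defender $i$ receives

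$$U_i^d(\mathbf c)=\sum_t\omega_t(\mathbf u)\,U_i^d(c_t,t).$$

The map $\omega$ is *$(\delta,\epsilon)$-concentrated* if

$$u_{t'}<u_t-\delta\ \Longrightarrow\ \omega_{t'}(\mathbf u)<\epsilon .$$

An ABF with this property is a $(\delta,\epsilon)$-ABF.

The independence requirement is that of the Luce [1959] model. Any positive, strictly increasing $C^1$ *weight functions* $f_t$ define an ABF by

$$\omega_t(\mathbf u)=\frac{f_t(u_t)}{\sum_s f_s(u_s)}. \tag{1}$$

*Softmax* with parameter $\lambda>0$ is the case $f_t(u)=e^{\lambda u}$. It is $(\delta,e^{-\lambda\delta})$-concentrated for every $\delta>0$.

For an ABF of the form (1), let $F_t(c)=f_t(U^a(c,t))$ be the *weight* of $t$ at coverage $c$. Then $U_i^d(\mathbf c)-v$ has the same sign as

$$\sum_t F_t(c_t)\,\bigl(U_i^d(c_t,t)-v\bigr). \tag{2}$$

In particular, a best response of value $v$ maximizes (2) over the defender's strategies.

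In algorithmic statements, the input is rational and all payoffs lie in $[0,1]$.

## 3 Solution Concepts

**Nash Equilibrium.** A profile is a *$\zeta$-NE* if no defender can gain more than $\zeta$ by changing its own strategy. It is an *exact NE* if $\zeta=0$.

**Coalitions.** A coalition $D$ acts as one defender with $k_D=\sum_{i\in D}k_i$ resources. A *coalition structure* consists of a partition of $\mathcal N$ and a strategy for each part. Different parts randomize independently. We identify $\mathbf c\in\mathcal C_{k_{\mathcal N}}$ with the structure in which the grand coalition $\mathcal N$ plays $\mathbf c$.

**Deviations.** After a non-empty coalition $D$ deviates to $\mathbf x_D\in\mathcal C_{k_D}$, the others, $R=\mathcal N\setminus D$, choose a *revenge* $\mathbf x_R\in\mathcal C_{k_R}$. The coverage is then $1-(1-x_{D,t})(1-x_{R,t})$. The deviation is *$\zeta$-successful* if every member of $D$ gains more than $\zeta$ under every revenge. The *$\zeta$-approximate $\alpha$-core* consists of the structures that have no $\zeta$-successful deviation. The *exact $\alpha$-core* is the case $\zeta=0$.

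**Robustness.** Two robust MSSGs are *$\eta$-near* if their payoffs and their ABFs differ by at most $\eta$ in the sup norm. A solution is *$\eta$-robust* if it is a solution of every $\eta$-near game.

An ABF is Lipschitz on compact sets. Hence each robust MSSG has a constant $K$ such that, for $\eta\le1$, every utility in an $\eta$-near game differs by at most $K\eta/2$ [Mutzari et al., 2022, Lemma 5.1]. An exact NE is therefore an $\eta$-robust $K\eta$-NE for all $\eta\le1$, and the same holds for the core.

## 4 Exact Nash Equilibrium in Robust MSSGs

**Definition 4.1 (Regular ABF).** A weight function $f$ is *regular* if both $f$ and $1/f$ are convex. An ABF is regular if it has the form (1) with every $f_t$ regular.

Examples are $e^{\lambda u}$ for $\lambda>0$, and $(u+\theta)^\lambda$ for $\theta>0$ and $\lambda\ge1$. Different targets may use different functions.

**Theorem 4.2.** *Every MSSG with a regular ABF has an exact NE.*

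We work with the weights $w_t=F_t(c_t)$. Each $F_t$ is strictly decreasing, and we denote its inverse by $\psi_t$.

**Lemma 4.3.** *For a regular ABF, $\psi_t$ is convex and $w\mapsto w\,U_i^d(\psi_t(w),t)$ is concave. For fixed $\mathbf X_{-i}$, the set of weight vectors that defender $i$ can induce is convex and compact.*

*Proof.* The inverse of a decreasing convex function is convex, so $\psi_t$ is convex. The function $1/F_t$ is increasing and convex, so its inverse $\chi$ is concave. Then $w\psi_t(w)=w\chi(1/w)$ is concave, being a perspective of $\chi$. Since $a_{it}>0$, so is $p_i^d(t)w+a_{it}w\psi_t(w)$.

Let $q_t=\prod_{j\ne i}(1-x_{j,t})$, so that $c_t=1-q_t+q_tx_{i,t}$. The weight vectors that $i$ can induce are those satisfying

$$F_t(1)\le w_t\le F_t(1-q_t)\ \text{ for all }t,\qquad \sum_{t:\,q_t>0}\frac{\psi_t(w_t)-1+q_t}{q_t}\le k_i. \tag{3}$$

These constraints define a convex compact set. ∎

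*Proof of Theorem 4.2.* For $\nu>0$, give defender $i$ the perturbed utility

$$\frac{\sum_t w_tU_i^d(\psi_t(w_t),t)-\nu\sum_t w_t^2}{\sum_t w_t}.$$

Fix $\mathbf X_{-i}$, and let $v$ be the best perturbed utility that $i$ can reach. An optimal weight vector maximizes the numerator minus $v\sum_t w_t$ subject to (3). By Lemma 4.3, this is a strictly concave function on a convex set. So the optimal weight vector is unique, and hence so is the optimal coverage vector.

Coverage is affine in $\mathbf x_i$, so the best responses of $i$ form a non-empty convex set. The perturbed utilities are continuous, so the best-response correspondence has a closed graph. Kakutani's theorem now gives an equilibrium $\mathbf X^\nu$ of the perturbed game. The perturbation tends to zero uniformly as $\nu\to0$, so any limit point of $\mathbf X^\nu$ is an exact NE. ∎

**Necessity of Regularity.** Neither of the two convexity conditions can be dropped.

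**Theorem 4.4.** *Suppose that all targets use the same $C^2$ weight function $f$. Every MSSG has an exact NE if and only if $f$ is regular. If $f$ is not regular, some game with two defenders and five targets has no exact NE.*

The proof is in Appendix A. Near a point where regularity fails, a defender who has two targets to protect puts its entire resource on one of them. Which one it prefers depends on its current utility, which the other defender controls. We tune the payoffs so that the two choices form a game of matching pennies.

**Computing an Equilibrium.** Appendix B proves the following.

**Theorem 4.5.** *Let the ABF be softmax with parameter $\lambda$, and let $0<\zeta\le1$.*

1. *A $\zeta$-NE of any MSSG can be computed in time $\bigl(nm(1+\lambda)/\zeta\bigr)^{O(n)}$ times a polynomial in the input length.*
2. *If $n$ is part of the input, the problem is PPAD-hard, even when $\lambda=1$, every $k_i=1$, and $\zeta$ is inverse polynomial in $m$.*

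**Arbitrary ABFs.** Mutzari et al. [2022] call a robust MSSG *$\theta$-saturated* if some $\mathbf c\in\mathcal C_{k_{\mathcal N}}$ and some target $t$ have $c_t\ge1-\theta$ and $\omega_t\ge\epsilon$. Their theorems exclude only $A\delta$-saturated games, for a constant $A$ depending on the game. The next proposition, proved in Appendix D, shows that this does not suffice.

**Proposition 4.6.** *There are a two-defender MSSG and a constant $\zeta_0>0$ with the following property. For every sufficiently small $\delta>0$ and every $\epsilon>0$, there is a $(\delta,\epsilon)$-ABF under which the game is not $\frac14$-saturated and has no $\zeta_0$-NE.*

## 5 The Exact Core

In this section $\omega$ need not have the form (1). It is any continuous, $(\delta,\epsilon)$-concentrated map from utility vectors to distributions.

**The Level Allocation.** Let $\bar u$ be the unique number for which the values

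$$\bar c_t=\max\{0,\,(r^a(t)-\bar u)/b_t\}$$

sum to $k_{\mathcal N}$. Let $\mathcal T^+=\{t:\bar c_t>0\}$ and $\bar c(S)=\sum_{t\in S}\bar c_t$. We call the game *non-saturated* if every $\bar c_t<1$, or equivalently if

$$g:=\bar u-\max_t p^a(t)>0 .$$

This is the noise-free form of the assumption of Mutzari et al. [2022].

We divide $\bar{\mathbf c}$ among the defenders by their greedy rule. The defenders move in turn. Defender $i$ scans $\mathcal T^+$ in increasing order of $U_i^d(\bar c_t,t)$, breaking ties by index. It gives each target $t$ the amount

$$y_{i,t}=\min\Bigl\{\bar c_t-\sum_{j<i}y_{j,t},\ \text{the resources it has left}\Bigr\}.$$

If some target were left short, every defender would have spent all its resources. This is impossible, since total demand equals total supply. Thus every target is filled and all resources are spent.

Let $t^*$ be the target that receives the last positive allocation, and set $v_i=U_i^d(\bar c_{t^*},t^*)$. A defender who passes $t^*$ with resources left has filled it. Hence

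$$y_{i,t}>0\ \Longrightarrow\ U_i^d(\bar c_t,t)\le v_i. \tag{4}$$

**Definition 5.1 (Connected Game).** A non-saturated game is *connected* if the bipartite graph on $\mathcal N\cup\mathcal T^+$ with edges $\{(i,t):y_{i,t}>0\}$ is connected.

**Lemma 5.2.** *Fix $m$ and $k_1,\dots,k_n$. For all attacker payoffs outside a set of measure zero, every non-saturated game is connected, whatever the defenders' payoffs.*

*Proof.* The graph has no isolated vertex. If it is disconnected, the targets of one component form a non-empty set $S\subsetneq\mathcal T^+$ for which $\bar c(S)$ is an integer.

Fix the slopes $b_t$ and the sets $S,\mathcal T^+$. Then $\bar u$ is affine in the rewards, and it is strictly increasing in $r^a(t)$ for $t\in\mathcal T^+\setminus S$. So $\bar c(S)$ is a non-constant affine function of the rewards. For each choice of slopes, the exceptional rewards therefore lie in finitely many hyperplanes. Fubini's theorem completes the proof. ∎

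For a connected game, let $\sigma$ be the least positive $y_{i,t}$. Let $\ell$ and $L$ be the least and the largest ratio $a_{it}/b_t$, and let $\Delta=\max_{i,t} r_i^d(t)-\min_{i,t} p_i^d(t)$. Define

$$\gamma=\frac{\sigma}{\sum_{t\in\mathcal T^+}1/b_t},\qquad \rho=\ell\gamma,\qquad \delta_0=\min\Bigl\{\frac{\sigma g}{m},\frac{\rho}{16L}\Bigr\},\qquad \epsilon_0=\frac{\rho}{8m\Delta}.$$

These constants depend only on the game, and $\delta_0\le\gamma/16$.

**Deviations of Proper Subsets.** In a connected game, a proper coalition cannot fill its own targets without help. The help that the others withdraw pays for their revenge.

**Lemma 5.3.** *Let the game be non-saturated and connected, and let $\delta<\delta_0$ and $\epsilon<\epsilon_0$. For every non-empty $D\subsetneq\mathcal N$ and every $\mathbf x\in\mathcal C_{k_D}$, some revenge holds some $i\in D$ to utility at most $v_i-7\rho/8$.*

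*Proof.* Let $S$ consist of $t^*$ and all neighbors of $D$ in the graph. By connectedness, some neighbor of $D$ is adjacent to a defender outside $D$. Therefore

$$\bar c(S)\ge k_D+\sigma. \tag{5}$$

Let $s$ maximize $U^a(x_t,t)$ over $t\in S$, and let $h$ be the maximum. By (5),

$$\sum_{t\in S}\frac{U^a(x_t,t)-\bar u}{b_t}=\sum_{t\in S}(\bar c_t-x_t)\ge\sigma ,$$

so $h\ge\bar u+\gamma$.

The revenge puts $\bar c_t$ on each $t\notin S$, puts $\sigma/m$ on each $t\in S\setminus\{s\}$, and puts nothing on $s$. By (5), it costs at most $k_{\mathcal N}-\bar c(S)+\sigma\le k_R$.

After the revenge, $s$ still offers the attacker $h$. A target outside $S$ offers at most $\bar u\le h-\gamma$. A target $t\in S\setminus\{s\}$ offers

$$p^a(t)+\Bigl(1-\frac\sigma m\Bigr)\bigl(U^a(x_t,t)-p^a(t)\bigr)\ \le\ h-\frac\sigma m\bigl(h-p^a(t)\bigr)\ \le\ h-\frac{\sigma g}{m}.$$

Both gaps exceed $\delta$, so $s$ is attacked with probability at least $1-m\epsilon$.

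If $s=t^*$, take any $i\in D$. Otherwise take $i\in D$ with $y_{i,s}>0$. By (4),

$$U_i^d(x_s,s)=U_i^d(\bar c_s,s)-\frac{a_{is}}{b_s}(h-\bar u)\le v_i-\rho .$$

Attacks on the other targets add at most $m\epsilon\Delta\le\rho/8$. ∎

**Deviations of the Grand Coalition.** For $\mathbf c\in\mathcal C_{k_{\mathcal N}}$, let

$$\Psi(\mathbf c)=\min_i\bigl(U_i^d(\mathbf c)-v_i\bigr).$$

Our solution is a maximizer of $\Psi$.

**Theorem 5.4.** *Let the game be non-saturated and connected. Let $\omega$ be continuous and $(\delta,\epsilon)$-concentrated, with $\delta<\delta_0$ and $\epsilon<\epsilon_0$.*

1. *The exact $\alpha$-core is non-empty, and it contains every maximizer of $\Psi$. If a proper coalition deviates from a maximizer, some revenge makes one of its members lose at least $\rho/2$.*
2. *If $\omega$ is softmax, then for any $\zeta\in(0,1)$ an element of the $\zeta$-approximate $\alpha$-core can be computed in time polynomial in $\log(1/\zeta)$ and the encoding length of the game and $\lambda$. It has the same guarantee against proper coalitions.*

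*Proof.* Take $\bar{\mathbf c}$ and lower the coverage of $t^*$ by $2\delta/b_{t^*}$. This is possible because $b_{t^*}\bar c_{t^*}\ge b_{t^*}\sigma\ge\gamma>2\delta$. Now $t^*$ offers the attacker $\bar u+2\delta$, and every other target offers at most $\bar u$. So $t^*$ is attacked with probability at least $1-m\epsilon$, and

$$\max\Psi\ge-2L\delta-m\epsilon\Delta\ge-\rho/4 .$$

The maximum is attained, since $\Psi$ is continuous on a compact set.

Let $0\le\zeta\le\rho/8$, and suppose that $\Psi(\mathbf c)\ge\max\Psi-\zeta$. Each defender $i$ then receives at least $v_i-3\rho/8$ at $\mathbf c$. By Lemma 5.3, every deviation of a proper coalition can be made to cost one of its members at least $\rho/2$. A $\zeta$-successful deviation of the grand coalition would raise $\Psi$ above its maximum. So $\mathbf c$ lies in the $\zeta$-approximate $\alpha$-core.

Taking $\zeta=0$ proves part 1. For part 2 we may assume $\zeta\le\rho/8$, because $\rho$ has polynomial encoding length. Appendix C shows how to maximize $\Psi$ to within $\zeta$ in the stated time. ∎

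The margin $\rho/2$ also gives robustness. If $\omega$ is an ABF and $\eta\le\min\{1,\rho/(2K)\}$, then in every $\eta$-near game no proper coalition has even a $0$-successful deviation from these solutions.

**Disconnected Games.** Connectedness cannot simply be omitted, even for the approximate core. The example is in Appendix D.

**Proposition 5.5.** *There is a non-saturated three-defender MSSG with the following property. For every sufficiently small $\delta>0$ and every $\epsilon>0$, there is a $(\delta,\epsilon)$-ABF under which the game is not $\frac14$-saturated and its $5$-approximate $\alpha$-core is empty.*

We do not know whether the exact core can be empty against softmax.

# Appendix

## A Proof of Theorem 4.4

Sufficiency is Theorem 4.2. Suppose that $f$ is not regular. Since $(1/f)''=(2f'^2-ff'')/f^3$, there is an open interval on which $f''<0$, or one on which $ff''>2f'^2$. Choose $u_0>0$ in it with $f'(u_0)>0$. Below, $f,f',f''$ without an argument are evaluated at $u_0$.

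There are numbers $\beta>0$ and $d$ such that

$$\beta f-df'>0\qquad\text{and}\qquad df''-2\beta f'>0. \tag{6}$$

In the first case, take $d=-1$ and $\beta$ small. In the second, take $\beta=1$ and $2f'/f''<d<f/f'$.

**The Game.** There are two defenders with one resource each. The targets are $s_1,t_1,s_2,t_2,o$, and we say that $i$ *owns* $s_i$ and $t_i$. All attacker rewards equal $u_0$. For a small $\tau>0$, the slopes are $b_{s_i}=\tau$, $b_{t_i}=2\tau$ and $b_o=\tau^2$. With $j$ denoting the other defender, $U_i^d(c,t)$ is given by the following table.

| $s_i$ | $t_i$ | $s_j$ | $t_j$ | $o$ |
|---|---|---|---|---|
| $d+\beta\tau c$ | $\kappa(d+2\beta\tau c)$ | $\pi_i+\tau^2c$ | $1+\tau^2c$ | $d_i+\tau^2c$ |

Here $\pi_1=1$ and $\pi_2=3$. We now choose $\kappa$ and $d_i$.

Let $h_{it}(c,v)=F_t(c)(U_i^d(c,t)-v)$, and let $N_i=\sum_t h_{it}(c_t,0)$ be the numerator of $i$'s utility. Call a profile *pure* if each defender puts its entire resource on one of its own targets.

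Fully covering $s_i$ raises $N_i$ by $\tau(\beta f-df'+o(1))$. Fully covering $t_i$ raises it by $2\kappa\tau(\beta f-df'+o(1))$. Choose $\kappa$ so that these two amounts are exactly equal. Then $\kappa\to1/2$ as $\tau\to0$, and at pure profiles $N_i$ depends only on the choice of $j$.

Fully covering $s_j$ changes $N_i$ by $-\tau(\pi_if'+o(1))$, and fully covering $t_j$ changes it by $-\tau(2f'+o(1))$. So $N_i$ takes two distinct values at pure profiles. Choose $d_i$ so that they sum to zero. Then, at pure profiles,

$$N_1>0\iff 2\text{ covers }s_2,\qquad N_2>0\iff 1\text{ covers }t_1. \tag{7}$$

Moreover, $d_i=O(1)$, and $U_i^d(\mathbf c)=O(\tau)$ uniformly in $\mathbf c$.

**Every Equilibrium Is Pure.** Consider an exact NE in which $i$ has value $v$, so that $v=O(\tau)$. By (2), its strategy maximizes $\sum_t h_{it}(c_t,v)$. Differentiating in $c$ gives, uniformly on $[0,1]$,

$$h'_{i,s_i}=\tau(\beta f-df'+o(1)),\qquad h''_{i,s_i}=\tau^2(df''-2\beta f'+o(1)).$$

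The same holds at $t_i$ with extra factors $2\kappa$ and $4\kappa$. By (6), for small $\tau$ the terms of $i$'s own targets are strictly convex and increase at rate $\Theta(\tau)$. The terms of $s_j$ and $t_j$ are strictly decreasing. The term of $o$ has slope $O(\tau^2)$.

Suppose that $x_{i,t}>0$ for a target $t$ owned by $j$. If $x_{j,t}<1$, withdrawing this amount increases the sum. If $x_{j,t}=1$, then $j$ covers nothing else, and moving the amount to $s_i$ increases the sum. So neither defender covers the other's targets.

Moving idle resources, or resources on $o$, to $s_i$ would also increase the sum. Hence $x_{i,s_i}+x_{i,t_i}=1$. By strict convexity, one of these two numbers equals $1$.

**No Pure Profile Is an Equilibrium.** Covering $t_i$ rather than $s_i$ leaves $N_i$ unchanged and lowers the total weight. So $i$ strictly prefers $t_i$ when $N_i>0$, and strictly prefers $s_i$ when $N_i<0$. By (7), each step of the cycle

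$$(t_1,s_2)\to(t_1,t_2)\to(s_1,t_2)\to(s_1,s_2)\to(t_1,s_2)$$

is a strict improvement for the defender who moves. ∎

## B Proof of Theorem 4.5

For softmax,

$$\frac{\partial U_i^d(\mathbf c)}{\partial c_t}=\omega_t\Bigl(a_{it}-\lambda b_t\bigl(U_i^d(c_t,t)-U_i^d(\mathbf c)\bigr)\Bigr). \tag{8}$$

When payoffs lie in $[0,1]$, utilities are therefore $\Lambda$-Lipschitz in the sup norm of $\mathbf c$, where $\Lambda=1+\lambda$.

### B.1 A Fixed Number of Defenders

We may assume that $k_i\le m$.

**A Separable Certificate.** Given a profile and numbers $\theta_i$ and $\mu_i\ge0$, let $h_{it}(x)=F_t(c)(U_i^d(c,t)-\theta_i)$, where $c$ is the coverage of $t$ after $x_{i,t}$ is replaced by $x$. Define

$$A_{it}=F_t(c_t)\bigl(\theta_i-\zeta-U_i^d(c_t,t)\bigr),\qquad B_{it}=\frac{\mu_ik_i}{m}+\max_{x\in[0,1]}\bigl(h_{it}(x)-\mu_ix\bigr).$$

Both depend on the profile only through the column $(x_{1,t},\dots,x_{n,t})$. Suppose that for every $i$,

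$$\sum_t A_{it}\le0,\qquad\sum_t B_{it}\le0,\qquad\sum_t x_{i,t}\le k_i. \tag{9}$$

By (2), the first inequality gives $i$ at least $\theta_i-\zeta$. The second gives $\sum_t h_{it}(x'_t)\le0$ for every $\mathbf x'\in\mathcal C_{k_i}$, so no deviation yields more than $\theta_i$. Thus (9) certifies a $\zeta$-NE.

**A Certificate with Slack Exists.** Take an exact NE from Theorem 4.2, and round it down to multiples of $1/M$, where $M=\lceil8n\Lambda/\zeta\rceil$. Coverages move by at most $n/M$, also under deviations. So the result $\mathbf X^\circ$ is a $\zeta/4$-NE.

Let $\theta_i$ be a multiple of $\zeta/4$ that exceeds $i$'s utility by an amount in $[\zeta/2,3\zeta/4]$. If $Z$ is the total weight at $\mathbf X^\circ$, then

$$\sum_t A_{it}\le-\zeta Z/4,\qquad |A_{it}|\le2Z .$$

Let $\mathbf x'$ maximize $\sum_t h_{it}(x'_t)$ over $\mathcal C_{k_i}$, with $x'_t=0$ wherever $q_t=0$. Let $Z_i$ be the total weight after this deviation. Every deviation yields at most $\theta_i-\zeta/4$, so the maximum is at most $-\zeta Z_i/4$.

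By Lemma 4.3, this maximization is a convex program in the weights. Its budget constraint in (3) is strictly satisfied by the zero strategy. Hence there is a multiplier $\mu_i\ge0$ such that each $x'_t$ maximizes $h_{it}(x)-\mu_ix$ on $[0,1]$, and $\mu_i(k_i-\sum_t x'_t)=0$. If $\mu_i>0$, some $x'_t$ is positive, and then $\mu_i\le h'_{it}(x'_t)\le2\Lambda Z_i$. With this multiplier,

$$\sum_t B_{it}\le-\zeta Z_i/4,\qquad |B_{it}|\le2Z_i+\mu_i\le4\Lambda Z_i .$$

Round $Z$ and $Z_i$ down to powers of two, $\hat Z$ and $\hat Z_i$. Round $\mu_i$ up to a multiple of $\zeta\hat Z_i/(8m)$. After this rounding,

$$\mu_i\le5\Lambda\hat Z_i,\qquad \sum_t B_{it}\le-\zeta\hat Z_i/8,\qquad |B_{it}|\le9\Lambda\hat Z_i .$$

**The Algorithm.** Enumerate $\hat Z$ and all the $\hat Z_i,\theta_i,\mu_i$. Total weights lie in $[1,me^\lambda]$, so there are $(m\Lambda/\zeta)^{O(n)}$ guesses.

For each guess and each target, list the $(M+1)^n$ grid columns. Replace each $A_{it}$ by an upper bound that is an integer multiple of the unit $\zeta\hat Z/(16m)$ and exceeds it by at most two units. Do the same for $B_{it}$ with the unit $\zeta\hat Z_i/(16m)$. Evaluating $B_{it}$ is a one-dimensional concave maximization in the weight. Discard the columns in which some rounded $|A_{it}|$ exceeds $10\Lambda\hat Z$ or some rounded $|B_{it}|$ exceeds $10\Lambda\hat Z_i$.

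Each of the $3n$ partial sums in (9) now takes $\mathrm{poly}(n,m,\Lambda,1/\zeta)$ values. Dynamic programming over the targets finds columns that satisfy the rounded system whenever they exist. Any such columns satisfy (9). For the correct guess, the slack of $\mathbf X^\circ$ covers the rounding errors, so a solution is found. ∎

### B.2 An Unbounded Number of Defenders

Rubinstein [2018, Theorem 1] proved that finding an approximate NE, with a sufficiently small constant error, is PPAD-hard in degree-3 polymatrix games with two actions per player. After rescaling, this gives a constant $\kappa>0$ for which the following is PPAD-hard. Given functions

$$G_i(\mathbf x)=Q_{i0}+\sum_{j\ne i}Q_{ij}x_j$$

with all coefficients in $[-1,1]$, find $\mathbf x\in[0,1]^n$ such that $(x'-x_i)G_i(\mathbf x)\le\kappa$ for all $i$ and all $x'\in[0,1]$.

**The Game.** Let $m=2n+1$, $H=\lceil3m/\kappa\rceil$ and $\tau=m^{-C}$, for a large constant $C$. The notation $O^*$ hides factors that are polynomial in $m$ and independent of $\tau$.

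Defender $i$ has one resource and owns two targets $s_i,t_i$. There is one further target $o$. Set $\lambda=1$, all attacker rewards to $1$, and

$$b_{s_i}=\tau,\qquad b_{t_i}=2\tau,\qquad b_o=\tau^3,\qquad a_{it}=\tau^3\ \text{ for all }i,t .$$

The penalties $P_{it}=p_i^d(t)$ are, for $j\ne i$,

$$P_{i,s_i}=-2,\qquad P_{i,t_i}=-1,\qquad P_{i,s_j}=H(2+Q_{ij}),\qquad P_{i,t_j}=H .$$

The remaining penalty $P_{i,o}$ is determined by

$$\sum_t P_{it}=\tau\Bigl(-2+HQ_{i0}+H\sum_{j\ne i}(2+Q_{ij})\Bigr).$$

These payoffs are $O^*(1)$, so rescaling them into $[0,1]$ changes the accuracy by a polynomial factor. We show that any $\tau^5$-NE yields a solution.

**Defenders Stay on Their Own Targets.** At every coverage vector, $U_i^d(\mathbf c)=O^*(\tau)$ and $\omega_t\ge1/(2m)$. So the derivative (8) is at least $\tau/(2m)$ on $i$'s own targets, is negative on the targets of other defenders, and is $O^*(\tau^3)$ on $o$.

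Let $e_i=1-x_{i,s_i}-x_{i,t_i}$ and $J=\{i:e_i>\tau^3\}$. Suppose that $J\neq\emptyset$. The total amount placed on targets by non-owners, excluding $o$, is at most $|J|+n\tau^3$. So one of the $2|J|$ targets owned by $J$ receives at most $3/4$ from non-owners. They leave it uncovered with probability at least $1/4$. Its owner $i$ can move the amount $e_i$ there and gain at least

$$e_i\bigl(\tau/(8m)-O^*(\tau^3)\bigr)>\tau^5 ,$$

a contradiction. Hence every $e_i\le\tau^3$. Moving each $e_i$ to $s_i$ gives an $O^*(\tau^3)$-NE in which each $i$ puts some $x_i$ on $t_i$ and $1-x_i$ on $s_i$.

**The Induced Game.** At any profile of this form, put $z_t=b_tc_t$ and normalize the weights to $e^{-z_t}$. Substitution gives $\sum_t P_{it}(1-z_t)=\tau HG_i(\mathbf x)$. Therefore

$$U_i^d(\mathbf c)=\frac{\tau HG_i(\mathbf x)+\frac12\sum_t P_{it}z_t^2+O^*(\tau^3)}{m-\tau(n+\sum_j x_j)+O^*(\tau^2)} .$$

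Expanding, for some function $E_i$ that does not depend on $x_i$,

$$m\,U_i^d(\mathbf c)=E_i+\tau^2\Bigl(\frac Hm\,x_iG_i(\mathbf x)-(1-x_i)^2-2x_i^2\Bigr)+O^*(\tau^3).$$

The quadratic part varies by at most $2$ on $[0,1]$. So in an $O^*(\tau^3)$-NE,

$$(x'-x_i)G_i(\mathbf x)\le\frac mH\bigl(2+O^*(\tau)\bigr)\le\kappa$$

for all $i$ and $x'$. ∎

## C Maximizing $\Psi$ against Softmax

We first restrict the range of the weights, so that the running time depends on $\lambda$ only through its encoding length. Let $\xi=\zeta/(8m)$ and $d=\ln(1/\xi)/\lambda$. Let $\mathcal Q$ be the box of vectors $\mathbf c\in[0,1]^m$ whose attacker utilities satisfy

$$\min\{r^a(t),\bar u-d\}\le u_t\le\bar u+d\qquad\text{for all }t .$$

**Restriction to $\mathcal Q$.** Take $\mathbf c\in\mathcal C_{k_{\mathcal N}}$ and let $h=\max_t u_t$. By the definition of $\bar u$, we have $h\ge\bar u$. Define

$$u'_t=\begin{cases}\max\{u_t,\ \min(r^a(t),\bar u-d)\}&\text{if }h\le\bar u+d,\\ \max\{u_t-(h-\bar u-d),\ \min(r^a(t),\bar u)\}&\text{otherwise.}\end{cases}$$

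The corresponding coverage $\mathbf c'$ lies in $\mathcal Q$. It is feasible, because $\mathbf c'\le\mathbf c$ in the first case and $\mathbf c'\le\bar{\mathbf c}$ in the second.

Consider a target for which the second argument of the maximum is strictly larger. It lies at least $d$ below the best target, both before and after the change. So it is attacked with probability at most $\xi$ in both cases. The other targets keep their relative probabilities and lose no coverage. Hence $\Psi(\mathbf c')\ge\Psi(\mathbf c)-2m\xi=\Psi(\mathbf c)-\zeta/4$.

**The Convex Program.** Normalize the weights to $w_t=e^{\lambda(u_t-\bar u)}$. In $\mathcal Q$, each weight is either constant or ranges over a subinterval of $[\xi,1/\xi]$. For $\theta\in[-2,2]$, let

$$H_\theta(\mathbf w)=\min\Bigl\{k_{\mathcal N}-\sum_t\psi_t(w_t),\ \ \min_i\sum_t w_t\bigl(U_i^d(\psi_t(w_t),t)-v_i-\theta\bigr)\Bigr\}.$$

By Lemma 4.3, $H_\theta$ is concave. It is non-negative exactly when the coverage is feasible and $\Psi\ge\theta$. The logarithm of its Lipschitz constant on the box is polynomially bounded. So the ellipsoid method [Grötschel et al., 1988] maximizes it to within $\nu=\zeta/(100(1+\lambda))$ in polynomial time.

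Accept $\theta$ if the point found has $H_\theta\ge-2\nu$, which may be tested with error $\nu/2$. Every $\theta\in[-2,\max\Psi-\zeta/4]$ is accepted.

Conversely, an accepted point has $H_\theta\ge-3\nu$, so it exceeds the budget by at most $3\nu$. Since $b_t\le1$, its best target offers at least $\bar u-3\nu$. Its total weight is then at least $1/2$, and so $\min_i(U_i^d-v_i)\ge\theta-6\nu$. Removing the excess coverage costs at most $3(1+\lambda)\nu$, by (8). Binary search on $\theta$, to precision $\zeta/4$, therefore returns a feasible $\mathbf c$ with $\Psi(\mathbf c)\ge\max\Psi-\zeta$. ∎

## D Examples

### D.1 A Common Construction

Each defender $i$ has one resource and is associated with a pair $B_i$ of *large* targets, with $(r^a,p^a)=(2,1)$. There is also a set $E$ of *small* targets, with $(r^a,p^a)=(\frac32,\frac12)$. Every $a_{it}$ equals $1$. Thus $\bar u=\frac32$, and $\bar c_t$ equals $\frac12$ on large targets and $0$ on small ones. The game is non-saturated and does not depend on $\delta$ or $\epsilon$.

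For each $e\in E$ we will fix a continuous non-increasing function $\Phi_e\ge0$ on $[0,\infty)$ that vanishes on $[2,\infty)$. Let $\delta<\frac14$ and $\tau=\delta/10$. For every $\epsilon>0$ there is a $(\delta,\epsilon)$-ABF of the form (1) with the following properties.

* A large target has weight at most $\tau$ if its coverage is at least $\frac{1-\tau}2$. It has weight at least $1/\tau$ if its coverage is at most $\frac{1-\tau}2-\tau^2$.
* A small target $e$ with coverage $\tau z$ has weight within $\tau$ of $\Phi_e(z)$.

To construct it, choose strictly increasing $C^1$ functions $\tilde f_t$, bounded between two positive constants, that meet these requirements for utilities in $W=[\frac32-3\tau,\frac32+\tau]$. Let $\varphi(u)$ be the squared distance from $u$ to $W$, taken with a negative sign below $W$. Set $f_t=\tilde f_t\exp(M\varphi)$.

On $W$ we have $f_t=\tilde f_t$, and outside $W$ the requirements follow by monotonicity. The function $\varphi$ rises by at least $(0.3\delta)^2$ over any interval of length $\delta$. So for large $M$, we have $f_{t'}(u')<\epsilon f_t(u)$ for all $t,t'$ whenever $u'<u-\delta$, as needed.

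Under any feasible coverage, some large target offers the attacker at least $\frac32$. A target with coverage at least $\frac34$ offers at most $\frac54$. So the game is not $\frac14$-saturated.

Call a strategy of a coalition $D$ *careful* if it puts more than $\frac{1-\tau}2-\tau^2$ on every target of $\bigcup_{i\in D}B_i$. A careful strategy puts at most $|D|(\tau+2\tau^2)$ elsewhere. Below, $o(1)$ refers to $\delta\to0$ and is uniform in $\epsilon$.

### D.2 A Game with No Approximate Equilibrium

*Proof of Proposition 4.6.* Let $n=2$ and $E=\{s_1,t_1,s_2,t_2\}$, where $i$ owns $s_i$ and $t_i$. With $\phi(z)=\max\{0,1-z^2\}$, let $\Phi_{s_i}=\phi$ and $\Phi_{t_i}=2\phi$. The defenders' penalties are as follows.

| | $s_1$ | $t_1$ | $s_2$ | $t_2$ | $B_1$ | $B_2$ |
|---|---|---|---|---|---|---|
| Defender 1 | $-12$ | $-6$ | $14$ | $5$ | $-20$ | $20$ |
| Defender 2 | $10$ | $7$ | $-12$ | $-6$ | $20$ | $-20$ |

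**The Limit Game.** In an auxiliary game $\Gamma$, defender $i$ chooses $\mathbf z_i\in\mathbb R_+^E$ with sum at most $1$. Its utility $V_i$ is the average of its penalties on $E$, with weights $\Phi_e(z_{1,e}+z_{2,e})$. Since $\phi(z)\ge1-z$, the total weight is always at least $2$. We claim that $\Gamma$ has no exact NE.

If $i$ puts everything on $s_i$, its own targets contribute at least $-12$ to its numerator, and the other two contribute at least $10$. So each defender can secure $-1$. On every small target the two penalties sum to at most $2$. Hence both values in an equilibrium lie in $[-1,3]$.

For such a value $v$, the term $\Phi_e(z)(p_i^d(e)-v)$ is strictly increasing and strictly convex on $[0,1]$ when $i$ owns $e$. Otherwise it is strictly decreasing on $[0,1]$ and constant afterwards. Any amount that $i$ puts on a target of the other defender $j$ is therefore better withdrawn, or, if $j$ puts everything on that target, better moved to $s_i$. As in Appendix A, convexity then forces each defender to put everything on one of its own targets.

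At these four profiles, defender 1's numerator is $2$ if defender 2 covers $t_2$, and is $-2$ otherwise. Defender 2's numerator is $2$ if defender 1 covers $s_1$, and is $-2$ otherwise. Covering $t_i$ rather than $s_i$ lowers the total weight. So defender 1 prefers $t_1$ exactly when defender 2 covers $t_2$, while defender 2 prefers $t_2$ exactly when defender 1 covers $s_1$. None of the four profiles is an equilibrium, which proves the claim.

**Passing to the Limit.** If the proposition fails, there is a sequence of $o(1)$-NE for these ABFs with $\delta\to0$. The *standard strategy* for $\mathbf z_i$ puts $\frac{1-\tau}2$ on each target of $B_i$ and puts $\tau\mathbf z_i$ on $E$.

A standard strategy secures $-12-o(1)$. Indeed, $B_i$ has weight at most $2\tau$, and the other targets have total weight at least $2-o(1)$, whether or not the opponent is careful. Against an opponent who is not careful, it secures $20-o(1)$, because a target of $B_j$ has weight at least $1/\tau$.

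The two utilities always sum to at most $4$. A defender who is not careful would thus receive at most $-16+o(1)$ in the equilibrium, which is less than it can secure. So both defenders are careful.

Let $\mathbf z_i$ be the restriction of $\mathbf x_i$ to $E$, divided by $\tau+2\tau^2$. Let $\pi_i$ be the probability of an attack on $B_i$. Large targets have coverage $\frac12+o(1)$, so

$$U_i^d=-19.5\,\pi_i+20.5\,\pi_j+(1-\pi_i-\pi_j)V_i(\mathbf z)+o(1).$$

Suppose that $i$ switches to the standard strategy for $\mathbf z_i$. The weight of $B_i$ becomes $o(1)$, the weight of $B_j$ does not fall, and the small weights change by $o(1)$. Since $-12\le V_i\le14$, the gain is at least $7\pi_i-o(1)$. Hence $\pi_1,\pi_2=o(1)$, and $U_i^d=V_i(\mathbf z)+o(1)$.

Finally, the standard strategy for any $\mathbf z'_i$ yields at least $V_i(\mathbf z'_i,\mathbf z_j)-o(1)$. So $\mathbf z$ is an $o(1)$-NE of $\Gamma$. A limit point of these profiles is an exact NE of $\Gamma$, a contradiction. ∎

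### D.3 A Game with an Empty Approximate Core

*Proof of Proposition 5.5.* Let $n=3$, and let $E$ contain a target $e_{ij}$ for each of the six ordered pairs $i\ne j$. Its penalty is $400$ for $i$, $100$ for $j$, and $0$ for the third defender $l$. The penalty on $B_i$ is $0$ for $i$ and $250$ for the other two. The three utilities therefore always sum to at most $503$, and each defender's penalties on $E$ sum to $1000$. Let every $\Phi_e$ equal $1$ on $[0,\frac32]$, equal $0$ on $[2,\infty)$, and be linear in between.

**Pairs.** The coalition $\{j,l\}$ can put $\frac{1-\tau}2$ on its four large targets and $2\tau$ on $e_{ij}$. If the revenge is not careful, $B_i$ is attacked with probability $1-o(1)$, and both members receive at least $250-o(1)$.

If the revenge is careful, it puts less than $\frac32\tau$ on $E$. Then $e_{ij}$ and the pair's large targets have weight $o(1)$, while the other five small targets have weight $1+o(1)$. Attacks on $B_i$ only help the pair. In both cases, $j$ receives at least $180-o(1)$ and $l$ receives at least $200-o(1)$.

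**Single Defenders.** Defender $i$ can put $\frac{1-\tau}2$ on each target of $B_i$ and nothing elsewhere. A revenge that is not careful gives it at least $250-o(1)$. A careful revenge puts less than $3\tau$ on $E$, so at least five small targets keep weight $1+o(1)$. Hence $i$ receives at least $(1000-400)/5-o(1)=120-o(1)$.

**Emptiness.** Take any coalition structure, and name the defenders so that $U_j^d\le U_l^d\le U_i^d$. If $U_j^d<114$, then $j$ alone has a $5$-successful deviation for small $\delta$. Otherwise,

$$U_l^d\le\frac{503-114}{2}=194.5\qquad\text{and}\qquad U_j^d\le\frac{503}{3}<168,$$

so $\{j,l\}$ has a $5$-successful deviation for small $\delta$. ∎
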